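\documentclass[12pt]{article}
\usepackage[hmargin=2.3cm,vmargin=3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,physics,parskip}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{The copy complexity of PAC-learning large-margin classifiers over quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic result of learning theory states that about $1/(\epsilon\gamma^2)$ examples suffice to learn a linear classifier with margin $\gamma$ to error $\epsilon$, in any dimension. When the examples are unknown quantum states, every measurement consumes copies, and the classical theory no longer determines the cost of learning. We determine this cost, up to logarithmic factors, for the fidelity-kernel classifiers used in quantum support vector machines. We prove that $\widetilde O(1/\gamma^2)$ copies of each training state suffice to attain the classical margin bound, in any dimension and even with arbitrary labels. Up to logarithms, this is the number of copies needed just to evaluate a known classifier. The resulting total of $\widetilde O(1/(\epsilon\gamma^4))$ copies is optimal, also among learners that allocate copies adaptively. Finally, we show that every learner that measures two copies at a time needs $\widetilde\Omega(1/\gamma^6)$ copies, so no method based on swap tests is optimal.
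\end{abstract}

\section{Introduction}

In Valiant's PAC framework \cite{valiant}, a learner observes labeled examples from an unknown distribution and must return, with confidence $1-\delta$, a hypothesis of error at most $\epsilon$. If the data are linearly separable with margin $\gamma$, then $\widetilde O(1/(\epsilon\gamma^2))$ examples suffice however large the dimension is, and this is tight \cite{gkl,ehkv}. Kernel methods rest on this independence of the dimension.

The situation changes when the inputs are quantum states \cite{abg}. P\'erez-Guijarro \cite{source} showed that the VC-dimension does not control the sample complexity in that setting, even when each example contains $k$ copies of its state. On a finite domain, he recovers the classical sample complexity with a value of $k$ that depends on the size of the domain and on its largest overlap. On the whole state space, he exhibits classes that no finite $k$ makes learnable. He attributes this failure to distributions concentrated at the decision boundary, and suggests restricting the distribution.

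The standard restriction is a margin, and the standard linear classifiers of quantum states are those of the fidelity kernel $|\langle\psi|\phi\rangle|^2$ \cite{havlicek}. They are usually trained by estimating the kernel matrix entry by entry. For $t$ examples, the analysis of \cite{lat} was improved in \cite{gentinetta}, where $O(t^{4.67}/\varepsilon^2)$ circuit evaluations reproduce the ideal decision function to accuracy $\varepsilon$. The effect of finitely many copies on the classification of quantum data is studied further in \cite{banchi1,banchi2,anai}. Two recent tools offer alternatives. Random dimension reduction \cite{lowetan} allows tomography inside the span of the data, but then $k$ grows with $t$. Dimension-free shadow tomography \cite{jhl,gpstw} estimates all the entries at once, but a direct argument needs each of them to accuracy $\gamma^2$. This costs $\widetilde O(1/\gamma^4)$ copies per example and $\widetilde O(1/(\epsilon\gamma^6))$ in total.

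Here we show that the optimal total is $\widetilde\Theta(1/(\epsilon\gamma^4))$. It is attained with the classical number of examples and $\widetilde O(1/\gamma^2)$ copies of each. We also show that the exponent $6$ cannot be improved by any protocol that measures copies in pairs.

The upper bound converts the training set into copies of one mixed state, its normalized Gram matrix. We then measure this state in such a way that its posterior distribution is concentrated in every direction, including directions chosen after seeing the outcome. Several ingredients are borrowed. The Gram matrix appears as a reduced state in \cite{rml}, under coherent access to the data. We replace that access by a standard phase-averaging argument, see for instance \cite{ananth}. The combination of minimax, conditional mutual information and a pretty good measurement comes from \cite[Appendix A]{copw} and \cite{jhl}. We iterate it, using the information bottleneck functional \cite{tishby} as a potential.

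Section \ref{s:not} fixes the model. The lower bound is given in Section \ref{s:low} and the upper bound in Section \ref{s:up}. Section \ref{s:res} treats learners that measure few copies at a time, and Section \ref{s:con} lists what remains open. The longer proofs are in the appendices.

\section{Notation and Definitions}\label{s:not}

Let $\mathcal H$ be a Hilbert space of finite dimension $N$. For a unit vector $\ket\psi$ we write $\psi=\ket\psi\bra\psi$. The symbol $\|\cdot\|_2$ denotes the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix. For $M\succeq0$ we put $\|v\|_M:=\sqrt{v^\dagger Mv}$. The letters $c,C$ denote positive universal constants, which may change from line to line. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\ln(1/(\gamma\epsilon\delta))$, and never a dependence on $N$.

The concepts are the functions $\psi\mapsto\operatorname{sgn}\Tr(O\psi)$, where $O$ is Hermitian and $\|O\|_2\le1$. For a distribution $D$ over pairs $(\psi,y)$ with $y\in\{-1,1\}$, define
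\begin{equation}
\mathrm{err}_D(h):=\Prob_D\big(h(\psi)\ne y\big),\qquad
\opt_\gamma(D):=\inf_{\|O\|_2\le1}\Prob_D\big(y\Tr(O\psi)<\gamma\big).
\end{equation}
We say that $D$ has margin $\gamma$ if the last probability is zero for some such $O$.

As in \cite{source}, the learner receives $t$ independent examples $(\ket{\psi_i}^{\otimes k},y_i)$, measures them, and outputs a classical description of a function $h$ on pure states. It uses $kt$ copies in total. Our lower bounds also cover \emph{adaptive} learners. These see the labels of an unlimited list of examples and request copies one at a time, choosing the example according to earlier measurement outcomes.

\begin{definition}
A $(\gamma,\epsilon,\delta)$-learner achieves $\mathrm{err}_D(h)\le\epsilon$ with probability at least $1-\delta$ for every $D$ with margin $\gamma$. The copy complexity $T_N(\gamma,\epsilon,\delta)$ is the least worst-case number of copies used by such a learner, adaptive or not.
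\end{definition}

Finally, let $\mathcal K_t$ be the set of real positive semidefinite $t\times t$ matrices with unit diagonal. The kernel matrix $K\in\mathcal K_t$ of the states $\psi_1,\dots,\psi_t$ has entries $K_{ij}=|\langle\psi_i|\psi_j\rangle|^2$. A vector $\alpha\in\mathbb R^t$ defines the observable $O_\alpha:=\sum_i\alpha_i\psi_i$, for which
\begin{equation}
\Tr(O_\alpha\psi_j)=(K\alpha)_j,\qquad \|O_\alpha\|_2=\|\alpha\|_K .
\end{equation}

\section{Lower Bound on the Copy Complexity}\label{s:low}

Two costs are easy to identify. First, diagonal observables shatter $\lfloor\gamma^{-2}\rfloor$ orthonormal states with margin $\gamma$, so $\Omega(1/(\epsilon\gamma^2))$ examples are needed \cite{ehkv}. Second, states with opposite labels can have infidelity $O(\gamma^2)$, so evaluating even a known concept on an unknown state takes $\Omega(1/\gamma^2)$ copies. The next theorem shows that a learner pays the product of the two.

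\begin{theorem}\label{t:low}
For $\gamma\le1/8$, $\epsilon\le1/10$, $\delta\le1/100$ and $N\ge\gamma^{-2}$,
\begin{equation}
T_N(\gamma,\epsilon,\delta)\ge\frac{c}{\epsilon\gamma^4}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{a:low}.
\end{proof}

In particular, a learner that uses the classical number of examples needs $k=\widetilde\Omega(1/\gamma^2)$.

\section{Upper Bound on the Copy Complexity}\label{s:up}

Our main result is that this value of $k$ is enough. It makes no assumption on the distribution.

\begin{theorem}\label{t:main}
Let $t\ge2$ and $\gamma,\delta\in(0,1/2]$. In every dimension $N$, there is a learner that uses $t$ examples with
\begin{equation}
k\le\frac{C}{\gamma^2}\ln^5\frac{t}{\gamma\delta}
\end{equation}
copies each, and that for every distribution $D$ achieves, with probability at least $1-\delta$,
\begin{equation}\label{e:main}
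\mathrm{err}_D(h)\le\opt_\gamma(D)+C\Big(\sqrt{\opt_\gamma(D)\,\Delta_\gamma}+\Delta_\gamma\Big),
\qquad \Delta_\gamma:=\frac{\gamma^{-2}\ln t+\ln(1/\delta)}{t}.
\end{equation}
\end{theorem}

Expression \eqref{e:main} is the margin bound of \cite{gkl} for a learner that is given classical descriptions of the states. Setting $\opt_\gamma(D)=0$ and comparing with Theorem \ref{t:low} determines the copy complexity.

\begin{corollary}
Under the hypotheses of Theorem \ref{t:low}, $T_N(\gamma,\epsilon,\delta)=\widetilde\Theta(1/(\epsilon\gamma^4))$. This value is attained with $t=\widetilde O(1/(\epsilon\gamma^2))$ and $k=\widetilde O(1/\gamma^2)$.
\end{corollary}

Theorem \ref{t:main} follows from a statement about arbitrary kernel methods. We regard such a method as a rule $\mathcal R$ that maps a kernel matrix to a coefficient vector.

\begin{theorem}\label{t:ker}
Let $t\ge2$, $\zeta,\delta\in(0,1/2]$, and let $\mathcal R:\mathcal K_t\to\mathbb R^t$ be any map. There is a measurement on $O(\zeta^{-2}\ln^5(t/(\zeta\delta)))$ copies of each of $t$ pure states, with outcome $\hat K\in\mathcal K_t$, such that for every choice of the states the following hold with probability at least $1-\delta$.
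\begin{enumerate}
\item[(i)] For all $\beta\in\{-1,0,1\}^t$, $\ \big|\|\beta\|_K-\|\beta\|_{\hat K}\big|\le\zeta\|\beta\|_1$.
\item[(ii)] For $\alpha=\mathcal R(\hat K)$, $\ \|K\alpha-\hat K\alpha\|_\infty\le\zeta\big(\|\alpha\|_2+\|\alpha\|_{\hat K}+\zeta\|\alpha\|_1\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{a:ker}.
\end{proof}

Property (i) will ensure that a good classifier exists for $\hat K$. Property (ii) says that the classifier selected from $\hat K$ behaves in the same way on the true states, although it depends on the measurement noise. Both would follow from knowing every entry of $K$ to accuracy $\zeta^2$. The theorem obtains them at essentially the cost of accuracy $\zeta$.

To state the tool behind Theorem \ref{t:ker}, consider a random state $\sigma_\theta$ and classical random variables $Y,W$ jointly distributed with $\theta$. All classical variables here take finitely many values. If $Z$ is a fresh copy of $\sigma_\theta$, then
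\begin{equation}
I(W:Z|Y)=\E\,D\big(\E[\sigma_\theta|Y,W]\,\big\|\,\E[\sigma_\theta|Y]\big),
\end{equation}
where $D(\cdot\|\cdot)$ is the quantum relative entropy in nats. The next result provides a measurement after which a small amount of advice about $\theta$ cannot move the posterior mean by much.

\begin{proposition}\label{p:loc}
Let $\ell\ge1$ and $\mu,\tau\in(0,1/2]$. Suppose that $\theta$ has a known distribution and that $\sigma_\theta\succeq e^{-\ell}I$ always. There is a measurement on $O(\mu^{-1}\ell\ln^3(\ell/\tau))$ copies of $\sigma_\theta$, with outcome $Y$, such that every $W$ jointly distributed with $(\theta,Y)$ satisfies
\begin{equation}
I(W:Z|Y)\le\mu\,I(W:\theta|Y)+\tau .
\end{equation}
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{a:loc}.
\end{proof}

We now deduce Theorem \ref{t:main} from Theorem \ref{t:ker} and two known facts.

\begin{itemize}
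\item \emph{Margin bound} \cite{gkl}. Let $x$ be a random point in the unit ball of a Euclidean space. With probability $1-\delta$ over $t$ samples, all $\|w\|_2\le1$ and $\vartheta>0$ satisfy $\Prob(\langle w,x\rangle\le0)\le L+C(\sqrt{L\Delta_\vartheta}+\Delta_\vartheta)$. Here $L$ is the fraction of samples with $\langle w,x\rangle\le\vartheta$.
\item \emph{Classical shadows} \cite{hkp}. Measuring one copy of $\psi$ in a Haar-random basis yields a matrix $\hat\psi$ with $\E\hat\psi=\psi$ and $\operatorname{Var}\Tr(B\hat\psi)\le3\|B\|_2^2$ for every Hermitian $B$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{t:main}]
Put $\eta=\gamma/4$, $\zeta=\eta/5$ and $Q(\alpha):=\|\alpha\|_{\hat K}^2+\eta\|\alpha\|_1$. Given the labels, let $\mathcal R(\hat K)$ minimize the number of indices $j$ with $y_j(\hat K\alpha)_j<3\eta$ over the set
\begin{equation}
\mathcal F:=\{\alpha:\ \|\alpha\|_\infty\le\eta,\ Q(\alpha)\le4\}.
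\end{equation}
The learner performs the measurement of Theorem \ref{t:ker} for this rule. Assume that (i) and (ii) hold.

We first extend (i) by Maurey's sampling argument. Given $\|\alpha\|_\infty\le\eta$, choose independent $\beta_j\in\{0,\operatorname{sgn}\alpha_j\}$ with $\E\,\eta\beta_j=\alpha_j$. The variance of $\eta\beta_j$ is at most $\eta|\alpha_j|$, so $\E\|\eta\beta\|_{\hat K}^2\le Q(\alpha)$. By convexity and (i),
\begin{equation}\label{e:maurey}
\|\alpha\|_K\le\E\|\eta\beta\|_K\le\sqrt{Q(\alpha)}+\zeta\|\alpha\|_1 .
\end{equation}

Next we show that $\mathcal F$ competes with every $O$ with $\|O\|_2\le1$. Let $z_j=\Tr(O\psi_j)$, and let $\alpha^*$ maximize
\begin{equation}
\alpha^Tz-\tfrac12\|\alpha\|_{\hat K}^2-\eta\|\alpha\|_1\qquad\text{subject to }\|\alpha\|_\infty\le\eta .
\end{equation}
The maximum is nonnegative, and $\alpha^Tz=\Tr(OO_\alpha)\le\|\alpha\|_K$. Together with \eqref{e:maurey} and $\zeta\le\eta/2$, this gives $Q(\alpha^*)/2\le\sqrt{Q(\alpha^*)}$. Hence $\alpha^*\in\mathcal F$, and at most $4/\eta^2$ coordinates have $|\alpha_j^*|=\eta$. At every other coordinate, optimality gives $|z_j-(\hat K\alpha^*)_j|\le\eta$, so that $y_jz_j\ge\gamma$ implies $y_j(\hat K\alpha^*)_j\ge3\eta$.

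Now let $\alpha=\mathcal R(\hat K)$. Membership in $\mathcal F$ gives $\|\alpha\|_2\le2$, $\|\alpha\|_{\hat K}\le2$ and $\zeta\|\alpha\|_1\le1$. Thus $\|O_\alpha\|_2\le3$ by \eqref{e:maurey}, and $\|K\alpha-\hat K\alpha\|_\infty\le\eta$ by (ii). Since $\alpha$ is a minimizer,
\begin{equation}
\#\{j:\ y_j\Tr(O_\alpha\psi_j)<2\eta\}\le\#\{j:\ y_j\Tr(O\psi_j)<\gamma\}+4/\eta^2 .
\end{equation}
Fix an $O$ within $1/t$ of the infimum defining $\opt_\gamma(D)$, and bound the right side by Bernstein's inequality. Then apply the margin bound with $x=(y\psi,1)/\sqrt2$, $w=(O_\alpha,-\eta)/4$ and $\vartheta=\eta/6$. It follows that $\Prob_D(y\Tr(O_\alpha\psi)\le\eta)$ is at most the right side of \eqref{e:main}.

It remains to produce a classical hypothesis, because the learner knows $\alpha$ but not $O_\alpha$. Let $\hat\psi_i$ be the average of $\lceil48/\eta^2\rceil$ shadows of fresh copies of $\psi_i$, and let $\hat O=\sum_i\alpha_i\hat\psi_i$. For each fixed $\psi$, the estimate $\Tr(\hat O\psi)$ has mean $\Tr(O_\alpha\psi)$ and variance at most $\eta^2/4$. Repeat this $O(\ln(t/\delta))$ times, and let $h(\psi)$ be the sign of the median estimate. For each $\psi$, the median is off by $\eta$ or more with probability at most $\delta/t$. By Markov's inequality, the states where this happens have $D$-mass at most $1/t$, except with probability $\delta$.

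We have excluded four events, each of probability at most $\delta$. Replacing $\delta$ by $\delta/4$ completes the proof.
\end{proof}

Applying the theorem to the states $\ket\psi^{\otimes p}$ gives the same guarantee for the kernel $|\langle\psi|\phi\rangle|^{2p}$, with $p$ times as many copies.

\section{Discussion of Restricted Measurements}\label{s:res}

The learner above measures many copies jointly, and it is natural to ask whether swap tests could do as well. We say that a learner \emph{measures $b$ copies at a time} if it works in rounds as follows. In each round it selects at most $b$ copies from any of the examples, measures them jointly, and keeps only the classical outcome. All choices may be adaptive.

\begin{theorem}\label{t:res}
Let $\gamma\le c$, $\epsilon\le1/10$, $\delta\le1/100$ and $N\ge\gamma^{-24}$. Every $(\gamma,\epsilon,\delta)$-learner that measures $b$ copies at a time uses at least
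\begin{equation}
\frac{c}{b\,\gamma^6\ln^2(1/\gamma)}
\end{equation}
copies.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{a:res}.
\end{proof}

The condition on $N$ asks for only $O(\ln(1/\gamma))$ qubits. For constant $\epsilon$ and $\delta$, the theorem shows that every learner with near-optimal copy complexity measures $\widetilde\Omega(1/\gamma^2)$ copies jointly.

In the same regime, the bound is tight for $b=2$ up to logarithms. Indeed, $O(t)$ swap tests per entry give a positive semidefinite $\hat K$ within distance $1$ of $K$ in operator norm. This implies \eqref{e:maurey}, and it also implies $|(K\alpha-\hat K\alpha)_j|\le\eta$ for all but $4/\eta^2$ indices when $\alpha\in\mathcal F$. The proof of Theorem \ref{t:main} then applies with $O(t^3)=\widetilde O(1/\gamma^6)$ copies. The optimal exponent of $1/\gamma$ is therefore $6$ for two-copy measurements and $4$ for general ones.

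\section{Conclusions}\label{s:con}

For fidelity-kernel classifiers, a margin restores the classical sample complexity over the whole state space, in every dimension. Training needs essentially as many copies per state as evaluation, the total cost is $\widetilde\Theta(1/(\epsilon\gamma^4))$, and collective measurements are required to reach it. Three questions remain. Our measurement comes from a minimax argument, and we do not know whether it has an efficient implementation. The preparation of the Gram state uses purity, so mixed training states are not covered. Lastly, the upper and lower bounds differ by logarithmic factors.

\begin{appendices}

\section{Proof of Theorem \ref{t:low}}\label{a:low}

We use Assouad's method. Let $m=\lfloor1/(8\gamma^2)\rfloor$ and $q=8\epsilon$, and choose $\phi_0\in(0,\pi/2]$ with $\sin\phi_0=8\gamma$. Fix orthonormal vectors $\ket0,\ket1,\ket{e_1},\dots,\ket{e_m}$, and let $Y$ be the Pauli matrix on the span of $\ket0,\ket1$. For $s\in\{-1,1\}^m$, define
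\begin{equation}
\ket{j,\phi}:=\frac{\ket0+e^{i\phi}\ket1}{2}+\frac{\ket{e_j}}{\sqrt2},\qquad
O_s:=\frac Y2+2\gamma\sum_js_j\ket{e_j}\bra{e_j}.
\end{equation}
Then $\|O_s\|_2\le1$, and the expectation of $O_s$ in the state $\ket{j,\phi}$ is $\frac14\sin\phi+\gamma s_j$.

To draw an example, choose a block $j$ and a label $y$ uniformly. If $y=s_j$, mark the example with probability $q$. Its state is $\ket{j,0}$ if it is marked, and $\ket{j,y\phi_0}$ otherwise. This distribution has margin $\gamma$, and
\begin{equation}\label{e:overlap}
|\langle j,0|j,\pm\phi_0\rangle|^2=1-\tfrac38(1-\cos\phi_0)\ge1-25\gamma^2 .
\end{equation}
We reveal the block of every example to the learner. Each state $\ket{j,0}$ has mass $4\epsilon/m$, so a hypothesis of error at most $\epsilon$ misclassifies at most $m/4$ of them. For uniform $s$ and $j$, the guess $h(\ket{j,0})$ therefore equals $s_j$ with probability at least $0.74$.

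Suppose that the learner uses $T$ copies. Let $\mathcal A_j$ run the learner and output its guess for $s_j$, but abort if more than $T_0=100T/m$ copies from block $j$ are requested. On average over $j$, it aborts with probability at most $1/100$.

Fix $j$ and $s$. Compare $\mathcal A_j$ with a null experiment in which the marked examples of block $j$ keep the state $\ket{j,s_j\phi_0}$. The output of the null experiment does not depend on $s_j$. Stop both experiments if more than $u=(100\gamma)^{-2}$ copies of these marked examples are requested.

Given all blocks, labels and marks, the two stopped experiments apply the same channel to $\lfloor u\rfloor$ copies of one of the two states in \eqref{e:overlap}. Their total variation distance is thus at most $\sqrt{25u\gamma^2}=1/20$. In the null experiment the marks in block $j$ do not affect the run, so it is stopped with probability at most $qT_0/u$.

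If $qT_0/u\le1/20$, the output of $\mathcal A_j$ is therefore within total variation distance $1/10$ of the null output. The original guess is then correct with probability at most $1/2+1/10+1/100<0.74$, a contradiction. Hence $T>mu/(2000q)\ge c/(\epsilon\gamma^4)$. \qed

\section{Proof of Proposition \ref{p:loc}}\label{a:loc}

Write $d_B(\rho,\sigma)^2:=2-2\|\sqrt\rho\sqrt\sigma\|_1$ for the squared Bures distance. We begin with a continuity estimate.

\begin{lemma}\label{l:lip}
Let $\rho_0,\rho_1,\sigma$ be positive definite states with $\sigma\succeq e^{-\ell}I$. Then
\begin{equation}
\Big|\sqrt{D(\rho_0\|\sigma)}-\sqrt{D(\rho_1\|\sigma)}\Big|\le\sqrt{2+\ell}\;d_B(\rho_0,\rho_1).
\end{equation}
\end{lemma}
\begin{proof}
By polar decomposition, we can write $\rho_a=X_aX_a^\dagger$ with $X_0^\dagger X_1\succ0$ and $\|X_0-X_1\|_2=d_B(\rho_0,\rho_1)$. Every $X$ on the segment from $X_0$ to $X_1$ is invertible and has $\|X\|_2\le1$. For $\rho=XX^\dagger$, put
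\[
f(X):=\Tr\big[\rho(\ln\rho-\ln\sigma)-\rho+\sigma\big].
\]
The gradient of $f$ is $2(\ln\rho-\ln\sigma)X$. Let $r_i$ and $s_j$ be the eigenvalues of $\rho$ and $\sigma$, let $o_{ij}$ be the squared overlaps of their eigenvectors, and let $u_{ij}=\ln(r_i/s_j)\le\ell$. Then
\begin{equation}
f=\sum_{i,j}o_{ij}r_i\big(u_{ij}-1+e^{-u_{ij}}\big),\qquad
\|\nabla f\|_2^2=4\sum_{i,j}o_{ij}r_iu_{ij}^2 .
\end{equation}
For $u\le0$ we have $u^2\le2(u-1+e^{-u})$. For $u\ge0$ we have $u^2\le(2+u)(u-1+e^{-u})$, since the difference $u-2+(2+u)e^{-u}$ vanishes at $0$ and is increasing. Hence $\|\nabla f\|_2^2\le4(2+\ell)f$, and integrating along the segment proves the claim.
\end{proof}

The next lemma replaces advice about $\theta$ by a measurement outcome that is almost as useful.

\begin{lemma}\label{l:step}
Let $\sigma_\theta\succeq e^{-\ell}I$, let $W$ be jointly distributed with $\theta$, and let $n\ge1$. There is a measurement on at most $n$ copies whose outcome $\hat W$ satisfies $I(\hat W:\theta)\le I(W:\theta)$ and
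\begin{equation}
I(W:Z)-I(\hat W:Z)\le2\sqrt{(2+\ell)\,I(W:Z)\,I(W:\theta)/n}.
\end{equation}
\end{lemma}
\begin{proof}
Discard values of probability zero. Data processing gives $I(W:Z_1\cdots Z_n)\le I(W:\theta)$. By the chain rule, there is an $s<n$ such that a block $B$ of $s$ copies satisfies
\begin{equation}
\iota:=I(W:Z|B)\le I(W:\theta)/n .
\end{equation}
Let $\rho_{WBZ}$ be the joint state. Put $A_\theta=\Prob(\theta)\sigma_\theta^{\otimes s}$, so that $\rho_B=\sum_\theta A_\theta$. For $S\succ0$, let
\[
\mathcal T_S(X):=\int_0^\infty(S+u)^{-1}X(S+u)^{-1}\,du .
\]
This map is positive and self-adjoint, and $\mathcal T_S(S)=I$. Measure $B$ with the effects $\mathcal T_{\rho_B}(A_{\hat\theta})$, and draw $\hat W$ from the outcome $\hat\theta$ using the conditional law of $W$ given $\theta$.

The law $\Tr[A_\theta\mathcal T_{\rho_B}(A_{\hat\theta})]$ of $(\theta,\hat\theta)$ is symmetric. Thus $(\hat\theta,\hat W)$ has the same law as $(\theta,W)$, and $I(\hat W:\theta)\le I(\hat W:\hat\theta)=I(W:\theta)$.

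Let $p_w=\Prob(W=w)$, $\sigma_w=\E[\sigma_\theta|W=w]$ and $\hat\sigma_w=\E[\sigma_\theta|\hat W=w]$. We compare these states by the trace-inequality argument of \cite{sbt}. Lieb's inequality \cite{lieb} states that $\Tr e^{\ln A-\ln S+\ln X}\le\Tr[A\,\mathcal T_S(X)]$ for $A,S,X\succ0$. Take any $\omega_w\succ0$ on $Z$, and put $\omega=\bigoplus_w\omega_w$ and $\rho_B^w=\sum_\theta\Prob(w|\theta)A_\theta$. Then
\begin{align}
\sum_wp_w\Tr(\omega_w\hat\sigma_w)&=\sum_w\Tr\big[\rho_{BZ}\,\big(\mathcal T_{\rho_B}(\rho_B^w)\otimes\omega_w\big)\big]\nonumber\\
&\ge\Tr e^{\ln\rho_{BZ}-\ln\rho_B+\ln\rho_{WB}+\ln\omega}
\ \ge\ e^{-\iota+\sum_wp_w\Tr(\sigma_w\ln\omega_w)} .
\end{align}
The last step is the Gibbs inequality $\ln\Tr e^H\ge\Tr[\rho(H-\ln\rho)]$ at $\rho=\rho_{WBZ}$. Using $e^x\ge1+x$ and $\ln\omega_w\succeq I-\omega_w^{-1}$, we obtain
\begin{equation}
\sum_wp_w\big[\Tr(\omega_w\hat\sigma_w)+\Tr(\omega_w^{-1}\sigma_w)\big]\ge2-\iota .
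\end{equation}
By Alberti's formula \cite[Section 3.2]{watrous}, the infimum of the bracket over $\omega_w\succ0$ equals $2-d_B(\sigma_w,\hat\sigma_w)^2$. Therefore $\sum_wp_w\,d_B(\sigma_w,\hat\sigma_w)^2\le\iota$.

Lemma \ref{l:lip} with $\sigma=\E\sigma_\theta$, followed by Minkowski's inequality, gives
\[
\sqrt{I(W:Z)}-\sqrt{I(\hat W:Z)}\le\sqrt{(2+\ell)\iota}.
\]
The claim follows from $a^2-b^2\le2a(a-b)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:loc}]
For a measurement record $Y$ and $\lambda>0$, define
\begin{equation}
\Phi_\lambda(Y):=\max_W\big[I(W:Z|Y)-\lambda I(W:\theta|Y)\big]\in[0,\ell].
\end{equation}
The maximum is attained. Indeed, for each value of $Y$, choosing $W$ amounts to writing the posterior of $\theta$ as a mixture. The objective is the average of a continuous function of the components, and Carath\'eodory's theorem bounds the number of components needed.

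Let $R=\lceil\log_2(\ell/\tau)\rceil$, $\lambda_r=\mu(R+r)/(2R)$ and $n=\lceil128R^2(2+\ell)/\mu\rceil$. We perform rounds $r=1,\dots,R$, starting from the empty record. Let $Y$ be the record before round $r$, and let $W$ attain $\Phi_{\lambda_r}(Y)$. Write $I=I(W:Z|Y)$ and $J=I(W:\theta|Y)$. Then $J\le I/\lambda_r\le2I/\mu$, and consequently
\begin{equation}\label{e:prev}
\Phi_{\lambda_{r-1}}(Y)\ge I-\lambda_{r-1}J\ge\Big(1-\frac{\lambda_{r-1}}{\lambda_r}\Big)I\ge\frac I{2R}.
\end{equation}
Apply Lemma \ref{l:step} to the posterior given $Y$, using $n$ fresh copies, and append $\hat W$ to the record. Write $\hat I=I(\hat W:Z|Y)$ and $\hat J=I(\hat W:\theta|Y)$. Averaging the lemma over $Y$, with the Cauchy--Schwarz inequality, gives $\hat J\le J$ and
\begin{equation}\label{e:loss}
I-\hat I\le2\sqrt{(2+\ell)IJ/n}\le\frac I{4R}.
\end{equation}
For any further variable $W'$, the pair $(\hat W,W')$ is a candidate in the definition of $\Phi_{\lambda_r}(Y)$. The chain rule therefore gives
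\begin{equation}
\hat I-\lambda_r\hat J+\Phi_{\lambda_r}(Y,\hat W)\le I-\lambda_rJ .
\end{equation}
Together with $\hat J\le J$, \eqref{e:loss} and \eqref{e:prev}, this yields $\Phi_{\lambda_r}(Y,\hat W)\le\frac12\Phi_{\lambda_{r-1}}(Y)$. Since $\lambda_R=\mu$, the final record has $\Phi_\mu\le2^{-R}\ell\le\tau$. The number of copies used is at most $Rn$.
\end{proof}

\section{Proof of Theorem \ref{t:ker}}\label{a:ker}

We first remove the Hilbert space $\mathcal H$ from the problem.

\begin{lemma}\label{l:gram}
Let $\omega_1,\dots,\omega_t$ be independent uniform $(n+1)$-th roots of unity, and let $G_{ij}=\omega_i\overline{\omega_j}\langle\psi_j|\psi_i\rangle$. If $k\ge6n/t+\log_2(t/\delta)$, a fixed channel maps $\bigotimes_i\psi_i^{\otimes k}$ to a state within trace distance $\delta$ of $\E_\omega(G/t)^{\otimes n}$.
\end{lemma}
\begin{proof}
The matrix $G/t$ is the first marginal of $\ket{\Gamma_\omega}=t^{-1/2}\sum_i\omega_i\ket i\ket{\psi_i}$. Expand $\ket{\Gamma_\omega}^{\otimes n}$, and group the strings $(i_1,\dots,i_n)$ according to the numbers $n_1,\dots,n_t$ of occurrences of each index. Averaging over $\omega$ removes the cross terms between groups. The result is a mixture, with multinomial weights, of the uniform superpositions of $\ket{i_1\cdots i_n}\ket{\psi_{i_1}}\cdots\ket{\psi_{i_n}}$ over one group.

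To prepare this mixture, sample $(n_1,\dots,n_t)$ and take $n_i$ copies of each $\psi_i$. Prepare the uniform superposition of the strings in the group, and permute the copies controlled on the string. Finally, discard the copies. The procedure fails only if some $n_i$ exceeds $k$. As $k\ge6\,\E n_i$, the Chernoff bound shows that this has probability at most $t2^{-k}\le\delta$.
\end{proof}

The matrix $G$ is positive semidefinite, has unit diagonal, and satisfies $|G_{ij}|^2=K_{ij}$.

\paragraph{Reduction to a prior.}
Put $\xi=\zeta/20$. Fix a finite subset of $\mathcal K_t$ that approximates every element entrywise within $\xi^2$. The outcome $\hat K$ will lie in this set.

It suffices to achieve average success probability $1-2\delta$ for every finitely supported prior on $(\psi_1,\dots,\psi_t)$. Indeed, the measurements with these outcomes form a compact convex set, and the success probability is bilinear in the measurement and the prior. The minimax theorem gives a measurement that works for all inputs in any given finite set. The measurements that work for one input form a closed set, so by compactness some measurement works for all inputs. We then halve $\delta$.

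\paragraph{The measurement.}
Fix a prior, and let $\theta$ consist of the input and the phases of Lemma \ref{l:gram}. Put $\nu=\xi^2/4$. Depolarizing $G/t$ produces
\begin{equation}
\sigma_\theta=\frac{G+\nu I}{(1+\nu)t}\succeq e^{-\ell}I,\qquad \ell=\ln\frac{2t}\nu .
\end{equation}
Apply Proposition \ref{p:loc} with
\begin{equation}
\mu=\frac{\xi^2}{16t\Lambda},\qquad\tau=\mu\delta,\qquad\text{where }\Lambda=2\ln\frac{6t}\xi+\ln\frac8\delta .
\end{equation}
This takes $n=O(t\zeta^{-2}\ln^5(t/(\zeta\delta)))$ copies of $\sigma_\theta$, a number that does not depend on the prior. Lemma \ref{l:gram} supplies them from the stated number of copies of each $\psi_i$, at a loss of $\delta$ in the success probability.

Given the outcome $Y$, let $G'=\E[G|Y]$ and $K'_{ij}=|G'_{ij}|^2$. Then $K'\in\mathcal K_t$. Output a net point $\hat K$ within $\xi^2$ of $K'$ entrywise. For every real vector $\beta$,
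\begin{equation}\label{e:net}
\big|\|\beta\|_{\hat K}-\|\beta\|_{K'}\big|\le\xi\|\beta\|_1,\qquad\|(\hat K-K')\beta\|_\infty\le\xi^2\|\beta\|_1 .
\end{equation}

\paragraph{A family of tests.}
Let $\alpha=\mathcal R(\hat K)$, $A=\operatorname{diag}(\alpha)$ and $r=\max\{\|\alpha\|_2,\|\alpha\|_{K'}\}$. Put $v_j=AG'e_j/r$, with $v_j=0$ if $r=0$. We define a list of unit vectors of $\mathbb C^t$, called tests, each with an integer weight.
\begin{itemize}
\item For each nonempty $S\subseteq\{1,\dots,t\}$, take a $\xi/2$-net of the unit sphere of $\mathbb C^S$ with at most $(5/\xi)^{2|S|}$ points. These tests have weight $|S|$.
\item For each $j$, each $v\in\{e_1,\dots,e_t,v_j\}$ and each $\chi\in\{\pm1,\pm i\}$, take the normalization of $v+\chi e_j$ if this vector is nonzero. These tests have weight $1$.
\end{itemize}
The list depends only on $Y$, and at most $(6t/\xi)^{2m}$ tests have weight $m$. A test $u$ of weight $m$ \emph{fails} if $\big|\|u\|_G-\|u\|_{G'}\big|>\xi\sqrt m$. We claim that some test fails with probability at most $\delta$.

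Let $W$ record the first failing test and the sign of its deviation, and let $M$ be its weight. If no test fails, put $W=\bot$ and $M=0$. Given $Y$ and $W\ne\bot$, the recorded failure is a linear inequality in $G$, so $\E[G|Y,W]$ satisfies it too.

Now apply the measurement $\{uu^\dagger,I-uu^\dagger\}$, where $u$ is the recorded test. Relative entropy cannot increase under a measurement, and its value for Bernoulli distributions with parameters $p,p'$ is at least $(\sqrt p-\sqrt{p'})^2$. For a test of weight $m$, this quantity is at least $(\xi\sqrt m-\sqrt\nu)^2/((1+\nu)t)\ge\xi^2m/(8t)$. Hence
\begin{equation}
I(W:Z|Y)\ge\frac{\xi^2}{8t}\,\E M=2\mu\Lambda\,\E M .
\end{equation}
To bound the entropy of $W$, assign mass $\frac\delta4\,2^{-m}(6t/\xi)^{-2m}$ to each signed test of weight $m$, and mass $e^{-\delta}$ to $\bot$. These masses sum to at most $1$, so
\begin{equation}
I(W:\theta|Y)\le H(W|Y)\le\delta+\Lambda\,\E M .
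\end{equation}
Proposition \ref{p:loc} now gives $\Lambda\,\E M\le2\delta$. Since $\Lambda\ge2$, the claim follows. From here on, assume that no test fails.

\paragraph{Property (i).}
Let $\beta\in\{-1,0,1\}^t$ have support $S$ of size $m$. On $\mathbb C^S$, both $\|\cdot\|_G$ and $\|\cdot\|_{G'}$ are $\sqrt m$-Lipschitz. The net tests therefore imply
\[
\big|\|u\|_G-\|u\|_{G'}\big|\le2\xi\sqrt m\,\|u\|_2\qquad\text{for all }u\in\mathbb C^S .
\]
Let $\Psi=G^{1/2}$ and $\Psi'=G'^{1/2}$. If the columns of a matrix $X$ lie in $\mathbb C^S$, applying this inequality to each column gives
\begin{equation}
\big|\|\Psi X\|_2-\|\Psi'X\|_2\big|\le2\xi\sqrt m\,\|X\|_2 .
\end{equation}
With $B=\operatorname{diag}(\beta)$, take $X=B\Psi$ and $X=B\Psi'$, both of norm $\sqrt m$. We have
\[
\|\Psi B\Psi\|_2=\|\beta\|_K,\qquad\|\Psi'B\Psi\|_2=\|\Psi B\Psi'\|_2,\qquad\|\Psi'B\Psi'\|_2=\|\beta\|_{K'} .
\]
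Thus $\big|\|\beta\|_K-\|\beta\|_{K'}\big|\le4\xi m$, and (i) follows from \eqref{e:net}.

\paragraph{Property (ii).}
We may assume $r>0$. Then $\|v_j\|_2\le1$, and $\|v_j\|_{G'}=\|(\Psi'A\Psi')\Psi'e_j\|_2/r\le1$. Each vector $u=v+\chi e_j$ in the second group of tests therefore has $\|u\|_2\le2$ and $\|u\|_{G'}\le2$. With $E=G-G'$, it follows that $|u^\dagger Eu|\le2\xi(4+2\xi)\le10\xi$. By polarization, $|E_{ij}|\le10\xi$ and $|v_j^\dagger Ee_j|\le10\xi$.

Since $(K\alpha)_j=(GAG)_{jj}$, and likewise for $K'$ and $G'$,
\begin{equation}
|(K\alpha-K'\alpha)_j|=\Big|2r\operatorname{Re}(v_j^\dagger Ee_j)+\sum_i\alpha_i|E_{ij}|^2\Big|\le20\xi r+100\xi^2\|\alpha\|_1 .
\end{equation}
By \eqref{e:net}, $r\le\|\alpha\|_2+\|\alpha\|_{\hat K}+\xi\|\alpha\|_1$. Using \eqref{e:net} once more, we conclude that
\[
\|K\alpha-\hat K\alpha\|_\infty\le20\xi\big(\|\alpha\|_2+\|\alpha\|_{\hat K}\big)+121\xi^2\|\alpha\|_1,
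\]
which implies (ii). \qed

\section{Proof of Theorem \ref{t:res}}\label{a:res}

As in \cite{all}, we hide the data behind a random unitary, so that separate measurements cannot be compared with each other. Let $g=20\gamma$ and $m=\lfloor(100g)^{-2}\rfloor$. The notation $o(1)$ refers to $\gamma\to0$. We may assume that the learner uses $T\le m^3$ copies. We may also assume $b\le cm/\ln m$, since Theorem \ref{t:low} gives the claim for larger $b$.

\paragraph{The instance.}
Identify $\mathbb R^m$ with the real span of $m$ orthonormal vectors of $\mathcal H$, and fix two more orthonormal vectors $\ket\bot,\ket0$ orthogonal to them. Draw $w\sim\mathcal N(0,I/m)$ in $\mathbb R^m$ and a Haar-random unitary $U$. An example has a uniform label $y$, a uniform $z\in\{\pm m^{-1/2}\}^m$, and the state $Ua/\|a\|_2$, where
\begin{equation}
a=\ket\bot+x\ket0+\ket z,\qquad x=yg+\langle w,z\rangle .
\end{equation}
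Let $\ket p=(\ket0-\ket w)/\sqrt{1+\|w\|_2^2}$ and $O=U(\ket\bot\bra p+\ket p\bra\bot)U^\dagger/\sqrt2$, so that $\|O\|_2=1$. With probability $1-o(1)$ we have $\|w\|_2\le2$. In that case $|x|\le3$, and every example satisfies
\begin{equation}
y\Tr(O\psi)=\frac{\sqrt2\,g}{(2+x^2)\sqrt{1+\|w\|_2^2}}\ge\gamma .
\end{equation}
The labels carry no information about $(w,U)$. We may therefore assume that the learner has $T$ examples of each label, with vectors $a_i$, $z_i$ and coordinates $x_i$.

\paragraph{Two experiments.}
In the first experiment, the hypothesis is evaluated on a fresh example with label $+1$ and sign vector $z_*$. In the second, the fresh example has label $-1$, and $w$ is replaced everywhere by $w+2gz_*$. The test vector $a_*$ is the same in both experiments, while each training vector changes to
\begin{equation}
a_i'=a_i+2g\langle z_*,z_i\rangle\ket0 .
\end{equation}
The shift changes the law of $w$ by at most $g\sqrt m\le1/100$ in total variation. By the learning guarantee, the probabilities of predicting $+1$ in the two experiments differ by at least $1-2(\epsilon+\delta)-1/100-o(1)>1/2$.

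With probability $1-o(1)$, all of $|x_i|$, $|x_*|$ and $|\langle z_*,z_i\rangle|$ are at most $\kappa=C\sqrt{\ln m/m}$. With the same probability, any $b+1$ of the vectors $z_*,z_1,\dots,z_{2T}$ have Gram matrix at least $I/2$. This is the restricted isometry property of random sign matrices \cite{rip}, which applies because $b\le cm/\ln m$ and $T\le m^3$.

Condition on $w$ and on sign vectors with these properties, and also on $Ua_*$. Then $U$ is uniform on a coset of the unitary group of dimension $N-1$. It suffices to bound the distance between the two laws of the measurement record.

\paragraph{Resampling the unitary.}
In either experiment, we claim that drawing a fresh $U$ from this coset in every round changes the law of the record by $o(1)$. Let $Y$ be the record before some round, and let $\varrho(U)$ be the state of the copies selected in that round.

For $0\preceq P\preceq I$, the function $U\mapsto\Tr(P\varrho(U))$ is $b$-Lipschitz in the Hilbert--Schmidt norm. Under the Haar measure it is therefore subgaussian with variance proxy $Cb^2/N$ \cite[Section 5.3]{meckes}. The Holevo bound, applied round by round, gives $I(U:Y)\le T\ln N$. The Donsker--Varadhan inequality, applied for each value of $Y$ to the optimal $P$, then yields
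\begin{equation}
\E_Y\big\|\E[\varrho(U)|Y]-\E_{\rm Haar}\,\varrho(U)\big\|_1\le Cb\sqrt{T\ln N/N}.
\end{equation}
The sum over the at most $T$ rounds is $o(1)$, because $N\ge m^{12}$. This proves the claim.

\paragraph{Comparing one round.}
Consider the at most $b$ examples selected in a round. By the bound on the Gram matrix, there is a $u\in\mathbb R^m$ with $\langle u,z_*\rangle=0$, with $\langle u,z_i\rangle=\langle z_*,z_i\rangle$ for each selected $i$, and with $\|u\|_2\le\sqrt{2b}\,\kappa\le C$. The antisymmetric matrix $A=2g(\ket0\bra u-\ket u\bra0)$ has operator norm $2g\|u\|_2$ and satisfies
\begin{equation}
Aa_i=(a_i'-a_i)-2gx_i\ket u,\qquad Aa_*=-2gx_*\ket u .
\end{equation}
These vectors have norm at most $C\kappa$. Since $\|e^Aa-a-Aa\|_2\le\|A\|\,\|Aa\|_2$, both $\|e^Aa_i-a_i'\|_2$ and $\|e^Aa_*-a_*\|_2$ are at most
\[
\rho:=Cg\sqrt b\,\kappa^2 .
\]
The same bounds hold after normalization, because $a_i$, $a_i'$ and $a_*$ have norm at least $1$.

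Compose $e^A$ with the plane rotation that returns $e^Aa_*$ to $a_*$. We obtain a unitary $V$ that fixes $a_*$ and maps each selected state of the first experiment to within $2\rho$ of its counterpart in the second. Since $UV$ and $U$ have the same law, joint concavity shows that the two averaged states of a round with $b'$ copies have root fidelity at least $(1-2\rho^2)^{b'}$.

By backward induction on the rounds, the two resampled records have Bhattacharyya coefficient at least $(1-2\rho^2)^T$. Their total variation distance is thus at most $2\rho\sqrt T$. We conclude that $2\rho\sqrt T\ge1/2-o(1)$, and therefore
\[
T\ge\frac{c\,m^3}{b\ln^2m}\ge\frac{c}{b\,\gamma^6\ln^2(1/\gamma)} .
\]
This completes the proof. \qed

\end{appendices}
\end{document}
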